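# STEPDOWN PROCEDURES FOR RIDGE p-VALUES WITHOUT A LINDEBERG CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the correlations of the Ridge estimator alone guarantee that stepdown selection with normal quantiles works for errors with $q$ finite moments. Nothing is assumed about the entries of the design, so individual statistics may be far from normal. We obtain a Poisson limit for the small p-values, and necessary and sufficient conditions for control of the familywise error rate. The number $p$ of predictors has to be *large*: $\log p\gtrsim n^{2/q}$. For correlations of order $\sqrt{\log(p)/n}$, thresholds such as $p^{-3/2}$ need exactly four moments. Holm's procedure needs ten moments, and more than ten if the errors may be skewed.

2020 *Mathematics Subject Classification*: Primary 62J15; Secondary 62J07, 60G70.

*Key words and phrases*: stepdown procedure, variable selection, ridge regression, heavy tails, coherence, Poisson limit.

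## 1. Introduction

In regressions with many more predictors than observations, variables are often selected by comparing test statistics with normal quantiles, whether or not the errors are normal. Consider the model

$$Y=X\beta+\varepsilon \tag{1}$$

with a deterministic $n\times p$ design $X$. Throughout, $n\to\infty$, $p/n\to\infty$ and

$$L:=\log p=o(n).$$

The support $I_0$ of $\beta$ has a fixed size $p_0\ge0$, and $I_1$ is its complement. The errors are i.i.d., their law does not depend on $n$, and their variance is known and scaled to 1. For $q\ge3$, let $\mathcal F_q$ be the class of laws with mean 0, variance 1 and finite $q$th absolute moment. Let $\mathcal F_q^0$ be the subclass on which $\kappa:=\mathbb E\varepsilon_1^3$ vanishes.

We use the p-values of Bühlmann [4]. Put $\hat\Sigma=X'X/n$ and, for $\lambda>0$,

$$\hat\beta=(\hat\Sigma+\lambda I)^{-1}X'Y/n,\qquad \Omega=(\hat\Sigma+\lambda I)^{-1}\hat\Sigma(\hat\Sigma+\lambda I)^{-1},\qquad a_j=\sqrt{n/\Omega_{jj}},$$

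where all $\Omega_{jj}$ are assumed positive. Let $P$ be the projection onto the row space of $X$, and let $\bar\Phi=1-\Phi$ be the standard normal tail. Given an initial estimator $\hat\beta_{\rm int}$ and constants $\Delta_j>0$, define

$$\hat\beta_{{\rm corr},j}=\hat\beta_j-\sum_{l\ne j}P_{jl}\hat\beta_{{\rm int},l},\qquad \pi_j=2\bar\Phi\big((a_j|\hat\beta_{{\rm corr},j}|-\Delta_j)_+\big).$$

With $\rho_j=a_j\sum_{l\ne j}P_{jl}(\hat\beta_{{\rm int},l}-\beta_l)$ and $b_j=\mathbb E\hat\beta_j-(P\beta)_j$, we have

$$a_j\hat\beta_{{\rm corr},j}=W_j+a_jP_{jj}\beta_j-\rho_j+a_jb_j,\qquad W_j=\langle u_j,\varepsilon\rangle. \tag{2}$$

Here the *direction* $u_j\in\mathbb R^n$ is the $j$th column of $(XX'/n+\lambda I)^{-1}X$, scaled to unit length. Given a sequence $\mu=\mu_n\in(0,1]$, we call a model, together with $\lambda$, $\hat\beta_{\rm int}$ and $(\Delta_j)$, *admissible* if:

**(A)** $\mathbb P(|\rho_j|\le\Delta_j\text{ for all }j)\to1$.

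**(B)** $\max_ja_j|b_j|=o(L^{-1/2})$.

**(C)** $|\langle u_j,u_l\rangle|=|\Omega_{jl}|/\sqrt{\Omega_{jj}\Omega_{ll}}\le\mu$ for all $j\ne l$.

Assumption (A) is taken from [4], and (B) holds when $\lambda$ is small enough. Assumption (C) bounds the *coherence* of the directions. Independent random directions have coherence of order $\sqrt{L/n}$, and no system improves on this by more than a factor of order $\sqrt{\log n}$ (see [1]).

A *stepdown procedure* with thresholds $\alpha_1\le\dots\le\alpha_p$ goes through the ordered p-values and rejects hypotheses $\beta_j=0$ until it first meets $\pi_{(i)}>\alpha_i$. Holm's procedure [12] at level $\alpha$ has $\alpha_i=\alpha/(p+1-i)$. The number $V$ of false rejections satisfies

$$\Big\{\min_{j\in I_1}\pi_j\le\alpha_1\Big\}\subset\{V\ge1\}\subset\Big\{\min_{j\in I_1}\pi_j\le\alpha_{p_0+1}\Big\}, \tag{3}$$

because the smallest null p-value has rank at most $p_0+1$. The procedure is *consistent* if it selects exactly $I_0$ with probability tending to 1. For consistency we use the signal condition

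**(D)** $a_jP_{jj}|\beta_j|-2\Delta_j-\Phi^{-1}(1-\alpha_1/2)\to\infty$, uniformly in $j\in I_0$.

Furmańczyk [9] studied the consistency of these procedures for Gaussian errors. He stated the same conclusion for errors in $\mathcal F_3$, with no condition on the entries of $X$. This is surprising. Replacing $X$ by $QX$ with $Q$ orthogonal leaves $P$ and $\Omega$ unchanged, and can turn $W_1$ into $\varepsilon_1$. So no assumption on these matrices makes every statistic asymptotically normal. The statement in [9] is in fact too strong (Example 8), but it suggests a question:

*For which $n,p,q$ and $\mu$ does the correlation bound* (C) *by itself justify normal quantiles?*

Earlier results that we know of assume either normal errors or small entries. For normal errors, extremes of weakly correlated variables go back to Berman [3]; see Haltmeier and Munk [11] for frame coefficients. Lounici [14] treats the Lasso for incoherent designs and errors of finite variance, under an extra bound on the entries of $X$.

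The sharpest Gaussian approximations are due to Chernozhukov, Chetverikov, Kato and Koike [7, 8]. Suppose that $\max_{i,j}|u_{ji}|=O(n^{-1/2})$, $q\ge4$, and $\mu$ stays away from 1. Then their results cover $L=o(n^{1/3})$, and $L=o(n^{1/2})$ if $\kappa=0$. Condition (C), however, allows the whole standard basis to be among the directions. In that case those bounds are trivial, and Gaussian approximation over rectangles is false.

We show that the smallest p-values can nevertheless behave exactly as for independent normal statistics (Theorem 4). Theorems 2 and 6 determine when error control follows. They give equivalences, apart from a logarithmic gap for skewed errors near $L=n^{1/5}$. Section 3 treats coherence of order $\sqrt{L/n}$, and the proofs are in the Appendix.

## 2. Main results

The converse statements concern the worst case over admissible models. For them we assume

$$\mu\ge5\sqrt{L/n}. \tag{4}$$

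The positive statements do not need (4).

### 2.1. Conservative thresholds

The effect of heavy tails is measured by

$$\Lambda=n^{2/q}\Big\{1+\mu\Big(\frac{L}{\log(n/L)}\Big)^{1-2/q}\Big\}.$$

**PROPOSITION 1.** *Let $u_1,\dots,u_p$ be unit vectors of coherence at most $\mu$, and let the error law be in $\mathcal F_q$. Fix $\theta\in(0,1]$ and $\eta>0$. If $J\subset\{1,\dots,p\}$, $|J|\le p^\theta$, and $x=x_n>0$ satisfies $x^2\ge2(1+\eta)\theta L$ and $\Lambda=O(x^2)$, then*

$$\mathbb P\Big(\max_{j\in J}|\langle u_j,\varepsilon\rangle|\ge x\Big)\to0.$$

**THEOREM 2.** *Suppose that $\alpha_{p_0+1}\le p^{-1-\eta}$ for some $\eta>0$.*

(a) *If $\Lambda=O(\log(1/\alpha_{p_0+1}))$, then $\mathbb P(V\ge1)\to0$ in every admissible model with error law in $\mathcal F_q$. Under* (D) *the procedure is consistent.*

(b) *If* (4) *holds and $\Lambda/\log(1/\alpha_1)$ is unbounded, then $\limsup\mathbb P(V\ge1)=1$ in some admissible model with $\beta=0$ and a symmetric error law in $\mathcal F_q$.*

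Part (a) gives valid thresholds for all $q\ge3$, including the case where $p$ is polynomial in $n$.

**REMARK 3.** Proposition 1 also verifies (A) without a condition on the entries of $X$. Suppose that the vectors $X_j/\sqrt n$, where $X_j$ are the columns, have unit length and coherence at most $\mu\to0$. Let $p_0\ge1$. The compatibility constant satisfies $\phi_0^2\ge1-16p_0\mu\ge1/2$ for large $n$. By [5, Theorem 6.1], a minimizer $\hat\beta_{\rm int}$ of $\|Y-Xb\|_2^2/n+\lambda_1\|b\|_1$ then obeys

$$\|\hat\beta_{\rm int}-\beta\|_1\le8p_0\lambda_1\quad\text{on the event }\{4\|X'\varepsilon\|_\infty/n\le\lambda_1\}. \tag{5}$$

If $\Lambda=O(L)$ and $\lambda_1=8\sqrt{L/n}$, this event has probability tending to 1, by Proposition 1 applied to the columns. Hence (A) holds with

$$\Delta_j=64p_0\sqrt{L/n}\;a_j\max_{l\ne j}|P_{jl}|.$$

If moreover $XX'=pI$ and $\lambda$ is bounded, then

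$$u_j=X_j/\sqrt n,\qquad P=X'X/p,\qquad a_j=(p+n\lambda)/\sqrt n, \tag{6}$$

and $\Delta_j=O(\mu\sqrt L)$. For $\alpha_1\le1/p$, condition (D) then follows from $\min_{j\in I_0}|\beta_j|\ge(1+\eta)\sqrt{2\log(1/\alpha_1)/n}$.

### 2.2. Thresholds of order $1/p$

Such thresholds require the largest statistic to be located to within $o(L^{-1/2})$, rather than $o(L^{1/2})$. We consider the following growth conditions:

**(G1)** $n^{2/q}=O(L)$.

**(G2)** $\mu Ln^{2/q}=O(\log^2n)$.

**(G3)** $\mu L^2\log n\to0$.

Conditions (G1) and (G3) together imply (G2). Conditions (G1) and (G2) together imply $\Lambda=O(L)$.

**THEOREM 4.** *Assume* (C), (G1) *and* (G2), *and let the error law be in $\mathcal F_q$. If $\kappa\ne0$, assume also* (G3). *Then, for every $t>0$,*

$$\#\{j:2\bar\Phi(|W_j|)\le t/p\}\ \xrightarrow{d}\ {\rm Poisson}(t).$$

In particular, $p\min_j2\bar\Phi(|W_j|)$ is asymptotically standard exponential. The theorem also applies to normal errors, so the Kolmogorov distance between $\max_j|W_j|$ and its Gaussian counterpart tends to zero.

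**COROLLARY 5.** *Consider an admissible model satisfying the assumptions of Theorem 4. If $p\alpha_{p_0+1}\to t\in[0,\infty)$, then*

$$\limsup\mathbb P(V\ge1)\le1-e^{-t}.$$

*If $t=0$ and* (D) *holds, the procedure is consistent.*

We call Holm's procedure *valid over* a class of laws if $\limsup\mathbb P(V\ge1)\le\alpha$ for every level $\alpha\in(0,1)$, every law in the class and every admissible model.

**THEOREM 6.** *Assume* (4).

(a) *Holm's procedure is valid over $\mathcal F_q^0$ if and only if* (G1) *and* (G2) *hold. If either fails, there is an admissible model with a symmetric error law in $\mathcal F_q$ in which $\limsup\mathbb P(V\ge1)=1$, even for the thresholds $\alpha_i=1/(np)$.*

(b) *Validity over $\mathcal F_q$ follows from* (G1) *and* (G3). *Conversely, it implies* (G1) *and*

$$\mu L^2\log(n\mu^2/L)\to0. \tag{7}$$

*If $L=O(n^\gamma)$ for some $\gamma<1/5$, validity over $\mathcal F_q$ is equivalent to* (G1) *and* (G3).

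## 3. Designs of nearly minimal coherence

**COROLLARY 7.** *Suppose that $5\sqrt{L/n}\le\mu=O(\sqrt{L/n})$.*

(a) *Let $p^{-K}\le\alpha_1\le\alpha_{p_0+1}\le p^{-1-\eta}$ for some $K,\eta>0$. Then $\mathbb P(V\ge1)\to0$ for all admissible models and all laws in $\mathcal F_q$ if and only if $q\ge4$ and $n^{2/q}=O(L)$.*

(b) *Holm's procedure is valid over $\mathcal F_q^0$ if and only if*

$$n^{2/q}=O(L)\quad\text{and}\quad L=O\big(n^{1/3-4/(3q)}\log^{4/3}n\big).$$

*Such $p$ exist if and only if $q\ge10$.*

(c) *Holm's procedure is valid over $\mathcal F_q$ if $n^{2/q}=O(L)$ and $L=o(n^{1/5}\log^{-2/5}n)$. It is valid only if $n^{2/q}=O(L)$ and $L=o(n^{1/5})$. Hence it is valid for some $p$ if and only if $q>10$.*

All the thresholds simulated in [9] are of the kind in (a). We have not closed the logarithmic gap in (c). It does not affect the power scale shown in Table 1.

**Table 1.** Exact ranges of validity when $\log p\asymp n^\gamma$, $0<\gamma<1$

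| Procedure | Error laws | Moments | Range of $\gamma$ |
|---|---|---|---|
| thresholds $p^{-1-\eta}$ | $\mathcal F_q$ | $q\ge4$ | $2/q\le\gamma<1$ |
| Holm | $\mathcal F_q^0$ | $q\ge10$ | $2/q\le\gamma\le1/3-4/(3q)$ |
| Holm | $\mathcal F_q$ | $q>10$ | $2/q\le\gamma<1/5$ |

**EXAMPLE 8.** The failure for small $p$ already occurs with normalized columns and a Lasso initial estimator. For $n=16^s$ there are $n/2+1$ orthonormal bases of $\mathbb R^n$, including the standard one, such that vectors from different bases have inner product $\pm n^{-1/2}$ (see [6]). Take $n^{1/4}$ of these bases, the standard one first, and use their vectors multiplied by $\sqrt n$ as the columns of $X$. Then $p=n^{5/4}$ and (6) holds.

Let $\beta_p=1$ and $\beta_j=0$ otherwise. Let the errors be standardized $t_5$, and let $\alpha_i=p^{-3/2}$. Proposition 1 with $q=4$ and $x=n^{1/4}$ shows that (5) applies with $\lambda_1=4n^{-1/4}$. Since $a_j\max_{l\ne j}|P_{jl}|=O(1)$, assumption (A) holds with $\Delta_j=1$. Also $P_{pp}\beta_p=n^{-1/4}$ and $a_j\ge n^{3/4}$. Thus for small enough $\lambda$ all the hypotheses of [9, Proposition 7 and Theorem 8] are met.

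However, $W_j=\varepsilon_j$ for $j\le n$, and $\max_{j\le n}|\varepsilon_j|$ has order $n^{1/5}$. By (2) and (3), $\mathbb P(V\ge1)\to1$. The step that fails in [9] is the use of a bound on the bias of $\hat\beta$ as a bound on its weights.

## 4. Appendix

The letters $c,C$ denote positive constants, and inequalities are meant for large $n$. For $y\in\mathbb R^n$, let $y_1^*\ge\dots\ge y_n^*$ be the ordered absolute coordinates, and put $\|y\|_{(k)}^2=\sum_{i\le k}(y_i^*)^2$. *Truncation at $T$* means replacing each $\varepsilon_i$ by $\xi_i=\varepsilon_i\mathbf 1\{|\varepsilon_i|\le T\}$. It satisfies

$$|\mathbb E\xi_1^s-\mathbb E\varepsilon_1^s|\le CT^{s-q},\qquad s=1,2,3. \tag{8}$$

The function $h(k)=k\log(2en/k)$ increases on $[1,n]$, and $h(k+1)\le2h(k)$. Let $m$ be the largest integer in $[1,n]$ with $h(m)\le L$. Then $m\le L<2h(m)$. It follows that $m=o(n)$ and $m\asymp L/\log(n/L)$, so

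$$\Lambda\asymp n^{2/q}+\mu m(n/m)^{2/q}. \tag{9}$$

The Gram matrix of the directions has trace $p$ and rank at most $n$. Its squared Frobenius norm therefore lies between $p^2/n$ and $p+p^2\mu^2$. This gives Welch's bound

$$\mu\ge(2n)^{-1/2}. \tag{10}$$

The first lemma is our substitute for a Lindeberg condition: only a few directions can be concentrated on a small set of coordinates. Part (a) is the Euclidean form of Johnson's bound [13]. Combining it with a covering, as in (b), follows the Elias–Bassalygo argument of coding theory.

**LEMMA 9.** *Let $u_1,\dots,u_p$ be unit vectors of coherence at most $\mu$.*

(a) *For a unit vector $v$, the set $S=\{j:\langle u_j,v\rangle^2>2\mu\}$ satisfies $|S|\le1/\mu$ and $\sum_{j\in S}\langle u_j,v\rangle^2\le2$.*

(b) *For $1\le k\le n$, at most $e^{3h(k)}$ indices $j$ have $\|u_j\|_{(k)}^2>8\mu$.*

*Proof.* The Gram matrix of $(u_j)_{j\in S}$ has norm at most $1+\mu|S|$. Hence $2\mu|S|\le\sum_{j\in S}\langle u_j,v\rangle^2\le1+\mu|S|$, which gives (a).

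For (b), take a $1/2$-net with at most $5^k$ points in the unit sphere of each $k$-dimensional coordinate subspace. If $\|u_j\|_{(k)}^2>8\mu$, then $\langle u_j,v\rangle^2>2\mu$ for some net point $v$. By (a) and (10), the number of such $j$ is at most $\mu^{-1}5^k\binom nk\le e^{h(k)}e^{2h(k)}$. ∎

*Proof of Proposition 1.* Write $W_j=\langle u_j,\varepsilon\rangle$ and $J_0=\{j\in J:\|u_j\|_\infty^2>8\mu\}$. Put every other $j\in J$ into $J_k$, where $k$ is the largest integer in $[1,m]$ with $\|u_j\|_{(k)}^2\le8\mu$. Using Lemma 9(b) at $k+1$ when $k<m$, and $L<2h(m)$ when $k=m$, we obtain

$$|J_k|\le e^{H_k},\qquad H_k:=\min\{\theta L,6h(k)\}\ge\theta h(k),\qquad 1\le k\le m.$$

*Step 1: the class $J_0$.* Lemma 9(a), applied to the standard basis vectors, gives $|J_0|\le n/\mu\le2n^2$. Separating the entries with $u_{ji}^2>2\mu$ from the rest, it also gives

$$\sum_{j\in J_0}\sum_iu_{ji}^4\le2n+2\mu|J_0|\le4n.$$

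Truncate at $T=n^{1/q}$. Then $\mathbb P(\xi\ne\varepsilon)\to0$, and $|\mathbb E\langle u_j,\xi\rangle|\le\sqrt n|\mathbb E\xi_1|\to0$ by (8). Fix $r>2q$. Dominated convergence gives $\mathbb E|\xi_1|^r=o(T^{r-q})$. By Rosenthal's inequality [15],

$$\sum_{j\in J_0}\mathbb E|\langle u_j,\xi\rangle|^r\le C\sum_{j\in J_0}\Big(1+\mathbb E|\xi_1|^r\sum_i|u_{ji}|^r\Big)\le Cn^2+o(nT^{r-q})=o(n^{r/q}).$$

Since $n^{1/q}=O(x)$, we conclude that $\max_{j\in J_0}|W_j|=o_P(x)$.

*Step 2: removing the large errors.* Fix a small $\delta>0$; the constants $C$ below do not depend on it. For every $K>0$,

$$\mathbb E\sum_{i\le m}(\varepsilon_i^*)^q\le mK^q+n\,\mathbb E|\varepsilon_1|^q\mathbf 1\{|\varepsilon_1|>K\}.$$

The left side is thus $o(n)$, and the event $E=\{\sum_{i\le m}(\varepsilon_i^*)^q\le\delta^qn\}$ has probability tending to 1. On $E$,

$$\varepsilon_k^*\le T_k:=\delta(n/k)^{1/q}\quad(k\le m),\qquad \|\varepsilon\|_{(m)}^2\le3\delta^2m(n/m)^{2/q}.$$

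Let $j\in J_k$ with $k\ge1$. Obtain $v_j$ from $u_j$ by setting its $k$ coordinates of largest absolute value to zero, so that $\|v_j\|_\infty^2\le8\mu/k$. Let $\xi^{(k)}$ be the truncation at $T_k$. On $E$ the vector $\varepsilon-\xi^{(k)}$ has fewer than $k$ nonzero coordinates. Hence, by (9),

$$|W_j-\langle v_j,\xi^{(k)}\rangle|\le2\|u_j\|_{(k)}\|\varepsilon\|_{(k)}\le C_1\delta x. \tag{11}$$

Put $y=(1-C_1\delta)x$. For small $\delta$ we have $y\ge x/2$ and $y^2\ge2(1+\eta/2)\theta L$.

*Step 3: the truncated sums.* All estimates here are uniform in $1\le k\le m$ and $j\in J_k$; note that $T_k\ge T_m\to\infty$. Let $t=2H_k/y$. By (9), if $\delta$ is small enough,

$$t\|v_j\|_\infty T_k\le C\delta\log(2en/k)\,\frac{\sqrt{\mu k}\,(n/k)^{1/q}}{x}\le C\delta\log(2en/k)\le\tfrac12\log T_k.$$

From $e^s\le1+s+s^2/2+|s|^3e^{|s|}$ we get

$$\log\mathbb E e^{\pm t\langle v_j,\xi^{(k)}\rangle}\le t\sqrt n\,|\mathbb E\xi_1^{(k)}|+t^2/2+Ct^3\|v_j\|_\infty T_k^{1/2}.$$

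The last term is at most $Ct^2T_k^{-1/2}\log T_k=o(t^2)$. The first term is $o(ty)$, because (8) gives

$$\sqrt n|\mathbb E\xi_1^{(k)}|=O\big(\sqrt k\,(k/n)^{1/2-1/q}\big)=o(\sqrt L).$$

Now $ty=2H_k$ and $t^2/2\le H_k/(1+\eta/2)$. Markov's inequality therefore yields

$$\mathbb P(|\langle v_j,\xi^{(k)}\rangle|\ge y)\le2e^{-(1+c)H_k}.$$

The sum of these probabilities over $j$ and $k$ is at most $2\sum_{k\ge1}(m/(2en))^{c\theta k}\to0$. Together with (11) and Step 1, this proves the proposition. ∎

The next two lemmas supply the models for the converse statements.

**LEMMA 10.** (a) *Any unit vectors $u_1,\dots,u_p$ of coherence at most $\mu$ are the directions of an admissible model with $\beta=0$ and $\pi_j=2\bar\Phi((|W_j|-1/p)_+)$.*

(b) *Let $k=k_n\ge1$ be integers, and suppose that $1\le B_n=o((n/k)^{1/q})$ along a subsequence. Then, for some symmetric law in $\mathcal F_q$, we have $\mathbb P(\varepsilon_k^*\ge B_n)\to1$ along a further subsequence.*

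*Proof.* (a) Fix $\lambda>0$, and let $U=Q\,{\rm diag}(d_i)Z'$ be a singular value decomposition of the matrix with columns $u_j$. For small $c>0$, which may depend on $n$, the equations $s_i/(s_i^2/n+\lambda)=cd_i$ have solutions $s_i\ge0$. Then $X=Q\,{\rm diag}(s_i)Z'$ satisfies $(XX'/n+\lambda I)^{-1}X=cU$. Take $\beta=0$, $\hat\beta_{\rm int}=0$ and $\Delta_j=1/p$. (A Lasso with a large enough penalty equals this initial estimator with probability tending to 1.)

(b) Choose $\omega_n$ with $n\omega_n/k\to\infty$ and $\omega_nB_n^q\to0$. Thin the subsequence so that $\sum\omega_nB_n^q\le1/2$. Put mass $\omega_n/2$ at each of $\pm B_n$. Divide the remaining mass equally between two points $\pm b$, chosen to make the variance 1. The number of errors with $|\varepsilon_i|\ge B_n$ is binomial with mean at least $n\omega_n$, and the claim follows. ∎

Let $1\le k\le m$ and $0<\tau\le\sqrt\mu/2$. Let $\mathcal V_k$ be the set of vectors with $k$ coordinates equal to $\pm k^{-1/2}$ and the others zero. Since $|\mathcal V_k|\le e^{h(k)}\le p$, there is a list $v_1,\dots,v_p$ of its elements in which each occurs at least $\lfloor pe^{-h(k)}\rfloor$ times. Let $g_j$ be uniform on the unit sphere of $v_j^\perp$, independently of each other and of $\varepsilon$. Define the unit vectors

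$$u_j=\tau v_j+\sqrt{1-\tau^2}\,g_j. \tag{12}$$

Write $v^*\in\mathcal V_k$ for the vector matching the positions and signs of the $k$ errors of largest absolute value. Then

$$\sqrt k\,\varepsilon_k^*\le\langle v^*,\varepsilon\rangle\le\|\varepsilon\|_{(k)}. \tag{13}$$

**LEMMA 11.** *Under* (4), *the system* (12) *has coherence at most $\mu$ with probability tending to 1. So does the standard basis together with $p-n$ independent uniform unit vectors.*

*Proof.* If $g$ is uniform on the unit sphere of a $d$-dimensional subspace and $\|y\|_2\le1$, then $\mathbb P(|\langle g,y\rangle|>s)\le2e^{-ds^2/2}$ (see [2, Lemma 2.2]). For $j\ne l$,

$$|\langle u_j,u_l\rangle|\le\mu/4+\tfrac12|\langle v_j,g_l\rangle|+|\langle g_j,u_l\rangle|.$$

The two inner products on the right are at most $\mu/2$ in absolute value for all pairs, except with probability at most $4p^2e^{-(n-1)\mu^2/8}\to0$. The second claim follows from the same tail bound. ∎

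By Fubini's theorem, an event whose probability tends to 1 for one of these random systems does so for some deterministic systems of coherence at most $\mu$. By Lemma 10(a), those come from admissible models. We use this below without further mention.

*Proof of Theorem 2.* (a) Put $x=\Phi^{-1}(1-\alpha_{p_0+1}/2)-1$, so that $x^2\sim2\log(1/\alpha_{p_0+1})$. On the event in (A), relations (2), (3) and (B) show that $V\ge1$ implies $\max_j|W_j|\ge x$. Proposition 1, with $\theta=1$ and $\eta/2$ in place of $\eta$, gives $\mathbb P(V\ge1)\to0$.

On the same event, for $j\in I_0$,

$$a_j|\hat\beta_{{\rm corr},j}|-\Delta_j\ge a_jP_{jj}|\beta_j|-2\Delta_j-|W_j|-o(1). \tag{14}$$

Since $\mathbb EW_j^2=1$ and $p_0$ is fixed, (D) gives $\max_{j\in I_0}\pi_j\le\alpha_1$ with probability tending to 1. All of $I_0$ is then selected.

(b) Put $x=\Phi^{-1}(1-\alpha_1/2)+1$. By (3), it suffices to have $\mathbb P(\max_j|W_j|\ge x)\to1$ along a subsequence. By (9), one of the following two cases holds along a subsequence.

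If $x=o(n^{1/q})$, use the system containing the standard basis, and Lemma 10(b) with $k=1$ and $B_n=x$.

If $x=o(\sqrt{\mu m}(n/m)^{1/q})$, use (12) with $k=m$ and $\tau=\sqrt\mu/2$. Apply Lemma 10(b) with $B_n=\max\{1,4x/\sqrt{\mu m}\}$. Let $j$ be the first index with $v_j=v^*$. By (13), $W_j\ge2x-|\langle g_j,\varepsilon\rangle|$ with probability tending to 1. The index $j$ depends only on $\varepsilon$, so $\mathbb E\langle g_j,\varepsilon\rangle^2\le n/(n-1)$. As $x\to\infty$, the claim follows. ∎

We turn to thresholds of order $1/p$. Conditions (G1), (G2) and (10) imply

$$q\ge8,\qquad \log^2n=o(L),\qquad L=o(\sqrt n),\qquad \mu L\log n=O(n^{-1/q}). \tag{15}$$

Choose $T=o(n^{1/q})$ with $T\ge n^{1/q}/\log n$ and $n\mathbb P(|\varepsilon_1|>T)\to0$. From now on $\xi$ is the truncation at this $T$, so $\mathbb P(\xi\ne\varepsilon)\to0$. The next lemma combines Cramér's change of measure with the Fourier smoothing used in local limit theorems (cf. [16]).

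**LEMMA 12.** *Assume* (G1), (G2) *and* (10). *Let $z\sim\sqrt{2L}$ and fix $r\ge1$. Let $v_1,\dots,v_r$ be unit vectors of coherence at most $\mu$ with*

$$\|v_l\|_\infty^2\le8\mu,\qquad \sum_iv_{li}^4\le C\mu\log(n)/L. \tag{16}$$

*Put $w=z(v_1+\dots+v_r)$. Then, uniformly in such vectors,*

$$\mathbb P(\langle v_l,\xi\rangle\ge z\text{ for all }l\le r)=(1+o(1))\,\bar\Phi(z)^r\exp\Big(\frac\kappa6\sum_iw_i^3\Big).$$

*Proof.* It is enough to treat an arbitrary sequence of such $r$-tuples. By (15), (16) and the Cauchy–Schwarz inequality,

$$\|w\|_2^2=rz^2+o(1),\qquad \sum_iw_i^4=O(n^{-c}),\qquad z^2\sum_i|v_{li}|^3=O(n^{-c}). \tag{17}$$

By (G2), $\|w\|_\infty T=o(\log n)$. Let $\psi(s)=\log\mathbb Ee^{s\xi_1}$. For $|s|\le\|w\|_\infty$, the density $e^{s\xi_1-\psi(s)}$ is at most $e^{2|s|T}\le n^{o(1)}$. Thus the fourth moment of $\xi_1$ under this tilted law is at most $n^{o(1)}$, and so are $|\psi'''(s)|$ and $|\psi^{(4)}(s)|$. By (8) and $q\ge8$,

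$$|\psi'(0)|\le n^{-7/8+o(1)},\qquad|\psi''(0)-1|\le n^{-3/4+o(1)},\qquad|\psi'''(0)-\kappa|\le n^{-5/8+o(1)}.$$

Also $\sum_i|w_i|=O(n^{3/4})$, $\sum_iw_i^2=O(n^{1/2})$ and $\sum_i|w_i|^3=O(n^{1/4})$. Taylor's formula now gives

$$\sum_i\psi(w_i)=\frac{rz^2}2+\frac\kappa6\sum_iw_i^3+o(1). \tag{18}$$

Let $\tilde{\mathbb E}$ refer to the product law in which $\xi_i$ is tilted by $w_i$. Put $Z_l=\langle v_l,\xi\rangle-z$ and $f(y)=e^{-y}\mathbf 1\{y\ge0\}$. The probability in the lemma equals

$$\exp\Big(\sum_i\psi(w_i)-rz^2\Big)\,\tilde{\mathbb E}\prod_lf(zZ_l). \tag{19}$$

Under the tilted law, $Z_l$ has mean $\sum_iv_{li}\psi'(w_i)-z$, and the covariances are $\sum_iv_{li}v_{l'i}\psi''(w_i)$. Expand at zero and use (17), Hölder's inequality and $\mu z\to0$. This shows that $Z=(Z_l)$ has mean $o(1)$ and covariance matrix $I+o(1)$. The sum $\Gamma$ of the third absolute moments of its centered summands is at most $n^{o(1)}\max_l\sum_i|v_{li}|^3=o(z^{-2})$.

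By Lyapunov's theorem, the characteristic function $\phi$ of $Z$ converges pointwise to $e^{-|s|^2/2}$. Symmetrizing each summand gives the usual bound

$$|\phi(s)|^2\le\exp\big(-\widetilde{\rm Var}\langle s,Z\rangle+\tfrac43\Gamma|s|^3\big).$$

Hence $|\phi(s)|\le e^{-|s|^2/4}$ for $|s|\le Kz$, for any fixed $K$. Suppose that $g$ is continuous and integrable on $\mathbb R^r$, with compactly supported Fourier transform $\hat g$. Inversion and dominated convergence give

$$z^r\tilde{\mathbb E}g(zZ)=(2\pi)^{-r}\int\hat g(s/z)\phi(s)\,ds\to(2\pi)^{-r/2}\int g. \tag{20}$$

For every $\delta>0$ there are continuous integrable functions $f_-\le f\le f_+$ on $\mathbb R$ with compactly supported Fourier transforms and $\int(f_+-f_-)<\delta$ (see [10]). They satisfy

$$\prod_lf_+(y_l)-\sum_l(f_+-f_-)(y_l)\prod_{l'\ne l}f_+(y_{l'})\le\prod_lf(y_l)\le\prod_lf_+(y_l).$$

Apply (20) to both bounds and let $\delta\to0$. This yields $\tilde{\mathbb E}\prod_lf(zZ_l)\sim(z\sqrt{2\pi})^{-r}$. The lemma follows from (18), (19) and $\bar\Phi(z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$. ∎

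*Proof of Theorem 4.* Define $z$ by $2\bar\Phi(z)=t/p$, so that $z^2\sim2L$. Let $k$ be the largest integer in $[1,n]$ with $3h(k)\le L/2$. It exists by (15), and $k\ge cL/\log n$. By Lemma 9(b), the set

$$J=\{j:\|u_j\|_{(k)}^2>8\mu\}$$

has at most $\sqrt p$ elements. Since $\Lambda=O(L)$, Proposition 1 with $\theta=\eta=1/2$ shows that $\mathbb P(\max_{j\in J}|W_j|\ge z)\to0$.

It remains to study $N=\#\{j\notin J:|\langle u_j,\xi\rangle|\ge z\}$. For $j\notin J$ we have $\|u_j\|_\infty^2\le8\mu$ and, by (15),

$$\sum_iu_{ji}^4\le(8\mu)^2+8\mu/k\le C\mu\log(n)/L.$$

So Lemma 12 applies to any $r$ distinct such vectors, with any signs. For these,

$$\sum_i|w_i|^3\le Cz^3\sqrt{\mu\log(n)/L}\le C\sqrt{\mu L^2\log n}.$$

The exponential factor in the lemma therefore tends to 1 uniformly if $\kappa=0$ or (G3) holds. Summing over indices and signs, we obtain

$$\mathbb E\,N(N-1)\cdots(N-r+1)=(1+o(1))(2p\bar\Phi(z))^r\to t^r.$$

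These are the factorial moments of the Poisson law with mean $t$. ∎

*Proof of Corollary 5.* On the event in (A), relations (2), (3) and (B) show that $V\ge1$ implies

$$\max_j|W_j|\ge\Phi^{-1}(1-\alpha_{p_0+1}/2)-o(L^{-1/2}).$$

At arguments of order $\sqrt L$, a shift by $o(L^{-1/2})$ changes $\bar\Phi$ by a factor $1+o(1)$. For every $t'>t$, the right side is therefore eventually at least $\Phi^{-1}(1-t'/(2p))$. Apply Theorem 4 and let $t'\downarrow t$. Consistency follows from (14). ∎

*Proof of Theorem 6.* In both parts, sufficiency follows from Corollary 5, since $1-e^{-\alpha}\le\alpha$.

(a) If (G1) fails, then $\Lambda/L$ is unbounded. By (4), the same is true if $q<4$. In both cases Theorem 2(b) applies with $\alpha_i=1/(np)$. We may thus assume (G1) and $q\ge4$, and work along a subsequence on which

$$\mu Ln^{2/q}/\log^2n\to\infty. \tag{21}$$

*Step 1: the parameters.* Put

$$k=\lceil L^2/n\rceil,\qquad H=h(k),\qquad z=\sqrt{2(L+H)}.$$

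We have $H=o(L)$. When $k=1$ this follows from (G1), and otherwise from $H\le(2L^2/n)\log(2en^2/L^2)$. Consequently $k\le m$ and $k=o(H)$. Also $H\ge\log n$.

Let $B_0=8H/(z\sqrt{\mu k})$. Then

$$B_0^2\asymp\frac{k\log^2(2en/k)}{\mu L}=o\big((n/k)^{2/q}\big).$$

When $k=1$ this is (21), and otherwise it follows from $k\le2L^2/n\le\mu L$. Set

$$B=\max\{B_0,(n/k)^{1/(2q)}\},\qquad \tau=\frac{4H}{z\sqrt k\,B}.$$

Then $\tau\le\sqrt\mu/2$, and $\tau^2z^2=16H\log(2en/k)/B^2=o(H)$. We use the system (12) and the law from Lemma 10(b) with $B_n=B$.

*Step 2: conditioning on the errors.* Let $M=\langle v^*,\varepsilon\rangle$ and $D=(\|\varepsilon\|_2^2-M^2)^{1/2}$. By (13), $\tau M\ge4H/z$ with probability tending to 1. Moreover,

$$M^2\le\Big(k\sum_i\varepsilon_i^4\Big)^{1/2}=O_P(\sqrt{nk}),\qquad\|\varepsilon\|_2^2=n+O_P(\sqrt n).$$

Since $\sqrt{k/n}\le k/L=o(H/L)$, we get $D^2=n(1+o_P(H/L))$.

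Given $\varepsilon$, at least $pe^{-H}/2$ indices have $v_j=v^*$. For each of them,

$$W_j=\tau M+\sqrt{1-\tau^2}\,D\,G_j,$$

where the $G_j$ are conditionally independent copies of one coordinate $G$ of a uniform unit vector in $\mathbb R^{n-1}$. By the estimates above, there is a deterministic $y>0$ with

$$ny^2=(z-4H/z)^2+o(H)=2L-6H+o(H)$$

for which, outside a set of $\varepsilon$ of vanishing probability, $G_j\ge y$ implies $W_j\ge z$.

*Step 3: an exceedance occurs.* The density of $G$ is $c_n(1-s^2)^{(n-4)/2}$, where $c_n\asymp\sqrt n$. Integrating it over $[y,y+1/(ny)]$ gives

$$\mathbb P(G\ge y)\ge\frac{c}{\sqrt n\,y}\exp(-ny^2/2-ny^4)\ge p^{-1}e^{2H}.$$

Here we used $ny^4=O(k)=o(H)$ and $\sqrt n\,y\le\sqrt n\le e^{H/2}$. The conditional probability that all these $G_j$ are below $y$ is thus at most $\exp(-e^H/2)$. Hence $\mathbb P(\max_jW_j\ge z)\to1$. Finally, $2\bar\Phi(z-1/p)\le e^{-z^2/2}\le1/(np)$, and (3) completes the proof of (a).

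(b) Suppose that the procedure is valid over $\mathcal F_q$. By (a), conditions (G1) and (G2) hold, and hence so does (15). Put $R=n\mu^2/L\in[25,n]$. Suppose, contrary to (7), that $\mu L^2\log R\ge d^2$ along a subsequence, for some $d>0$. Let

$$k=\Big\lceil\frac{4L}{\mu\log R}\Big\rceil\le\frac{5L}{\mu\log R}.$$

Then $n\mu/(ek)\ge R\log R/(5e)\ge\sqrt R$, and in particular $k\le n$. Two independent uniform $k$-subsets of $\{1,\dots,n\}$ share at least $s=\lceil\mu k\rceil$ points with probability at most

$$\binom ks\Big(\frac kn\Big)^s\le\Big(\frac{ek}{n\mu}\Big)^s\le R^{-\mu k/2}\le p^{-2}.$$

Hence there are $k$-sets $S_1,\dots,S_p$ whose pairwise intersections have fewer than $\mu k$ points. Let $u_j$ have entries $\pm k^{-1/2}$ on $S_j$ and zero elsewhere. Whatever the signs, these vectors satisfy (C) and (16).

As the signs vary, $(2L)^{3/2}\sum_iu_{ji}^3$ runs through an arithmetic progression symmetric about zero. Its largest term is $(2L)^{3/2}k^{-1/2}\ge d$, and its step is $2(2L/k)^{3/2}\to0$. Choose the signs so that this quantity tends to $d$, uniformly in $j$.

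Let $z=\Phi^{-1}(1-\alpha/(2p))+1/p$. Take distinct $j_1,\dots,j_r$ and signs $\sigma_l$, and put $w=z\sum_l\sigma_lu_{j_l}$. The mixed terms of $\sum_iw_i^3$ come from intersections of the supports. Their total is

$$O(z^3\mu k^{-1/2})=O\big(\mu L\sqrt{\mu\log n}\big)=o(1).$$

Therefore $\sum_iw_i^3=d\sum_l\sigma_l+o(1)$.

Take any law in $\mathcal F_q$ with $\kappa\ne0$. By Lemma 12, the $r$th factorial moment of $\#\{j:|\langle u_j,\xi\rangle|\ge z\}$ tends to $(\alpha\cosh(\kappa d/6))^r$. In the model of Lemma 10(a), Holm's procedure thus satisfies

$$\mathbb P(V\ge1)\to1-\exp\big(-\alpha\cosh(\kappa d/6)\big)$$

along the subsequence. For small $\alpha$ this limit exceeds $\alpha$. The contradiction proves (7).

Finally, let $L=O(n^\gamma)$ with $\gamma<1/5$. If $\mu L^2\log n\ge c$ along a subsequence, then $R\ge c^2n/(L^5\log^2n)\ge n^{c'}$ there for some $c'>0$, and (7) fails. So (7) implies (G3). ∎

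*Proof of Corollary 7.* For $\mu\asymp\sqrt{L/n}$,

$$\Lambda/L\asymp n^{2/q}/L+(L/n)^{1/2-2/q}\{\log(n/L)\}^{2/q-1}.$$

The last term is bounded exactly when $q\ge4$, so (a) follows from Theorem 2. Conditions (G2), (G3) and (7) become, respectively,

$$L^{3/2}=O(n^{1/2-2/q}\log^2n),\qquad L^5\log^2n=o(n),\qquad L^5=o(n).$$

Parts (b) and (c) now follow from Theorem 6. ∎

## References

[1] N. Alon, *Perturbed identity matrices have high rank: proof and applications*, Combin. Probab. Comput. 18 (2009), 3–15.

[2] K. Ball, *An elementary introduction to modern convex geometry*, in: Flavors of Geometry, MSRI Publ. 31, Cambridge Univ. Press, 1997, 1–58.

[3] S. M. Berman, *Limit theorems for the maximum term in stationary sequences*, Ann. Math. Statist. 35 (1964), 502–516.

[4] P. Bühlmann, *Statistical significance in high-dimensional linear models*, Bernoulli 19 (2013), 1212–1242.

[5] P. Bühlmann and S. van de Geer, *Statistics for High-Dimensional Data*, Springer, Heidelberg, 2011.

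[6] A. R. Calderbank, P. J. Cameron, W. M. Kantor and J. J. Seidel, *$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets*, Proc. London Math. Soc. 75 (1997), 436–480.

[7] V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike, *Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions*, arXiv:2611.21474 (2026).

[8] V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike, *High-dimensional Gaussian approximation over rectangles under a pairwise correlation gap*, arXiv:2612.39623 (2026).

[9] K. Furmańczyk, *Variable selection using stepdown procedures in high-dimensional linear models*, Appl. Math. (Warsaw) 43 (2016), 157–172.

[10] S. W. Graham and J. D. Vaaler, *A class of extremal functions for the Fourier transform*, Trans. Amer. Math. Soc. 265 (1981), 283–302.

[11] M. Haltmeier and A. Munk, *Extreme value analysis of empirical frame coefficients and implications for denoising by soft-thresholding*, Appl. Comput. Harmon. Anal. 36 (2014), 434–460.

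[12] S. Holm, *A simple sequentially rejective multiple test procedure*, Scand. J. Statist. 6 (1979), 65–70.

[13] S. M. Johnson, *A new upper bound for error-correcting codes*, IRE Trans. Inform. Theory 8 (1962), 203–207.

[14] K. Lounici, *Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators*, Electron. J. Statist. 2 (2008), 90–102.

[15] H. P. Rosenthal, *On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables*, Israel J. Math. 8 (1970), 273–303.

[16] C. Stone, *A local limit theorem for nonlattice multi-dimensional distribution functions*, Ann. Math. Statist. 36 (1965), 546–551.
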